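# An exact criterion for multi-step inertia in Halpern-type forward-backward splitting with variable step sizes in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a relaxed Halpern-type forward-backward algorithm with finitely many inertial terms for a solvable inclusion $0\in(A+B)x$. Here $B$ is m-accretive, $I-\mu A$ is nonexpansive, and the step sizes vary freely in a compact subset of $(0,\mu)$. To constant relaxation and inertial coefficients, with first inertial coefficient greater than $-1$, we attach an explicit convolution kernel. We prove that the algorithm converges strongly for all such problems and step sizes, in all uniformly smooth Banach spaces, if and only if this kernel is a probability distribution. Convergence requires neither uniform convexity nor summability of the inertial terms. Every other kernel fails already for $A=0$ and periodic step sizes in a finite-dimensional $\ell_p$ space.

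**Keywords:** accretive operator; forward-backward splitting; Halpern iteration; inertia; Mann matrix

**Mathematics Subject Classification:** 47H06, 47H09, 47J25

## 1. Introduction

Given a real Banach space $E$ and operators $A:E\to E$ and $B:E\to2^E$, the variational inclusion problem is to

$$\text{find } z\in\Omega:=(A+B)^{-1}0.\tag{1.1}$$

Forward-backward methods approach it through the mappings $W_\lambda=J^B_\lambda(I-\lambda A)$, where $J_\lambda^B=(I+\lambda B)^{-1}$. Takahashi et al. [21] obtained strong convergence in Hilbert spaces by adding a Halpern anchor. López et al. [13] and Pholasa et al. [16] treated uniformly convex and $q$-uniformly smooth spaces, and Cholamjiak and Shehu [5] studied an inertial variant in Banach spaces. Dechboon, Adamu and Kumam then combined inertia with relaxation.

**Theorem 1.1** ([10, Theorem 3.1]). *Let $E$ be uniformly convex and $q$-uniformly smooth with smoothness coefficient $\kappa_q$. Let $A$ be $\nu$-inverse strongly accretive of order $q$, let $B$ be m-accretive, and let $\Omega\neq\emptyset$. Put $\mu=(q\nu/\kappa_q)^{1/(q-1)}$ and*

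$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)W_{\lambda_n}y_n,\\ x_{n+1}=(1-\theta_n)x_n+\theta_n(\gamma_ny_n+(1-\gamma_n)v_n).\end{cases}$$

*Suppose that $\beta_n,\gamma_n\in(0,1)$ tend to $0$, that $\sum\beta_n=\infty$, that $\theta_n\in(0,1]$ increases, and that $0<\inf\lambda_n\le\sup\lambda_n<\mu$. If $0\le\alpha_n\le\alpha<1$ and $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

**Remark 1.1.** The statement in [10] asks only for $\lambda_n<\mu$. Its proof uses $\sup\lambda_n<\mu$, and Example 4.2 shows that the conclusion can fail without it.

The last hypothesis of Theorem 1.1 is enforced by reducing $\alpha_n$ during the run, and it turns the inertial term into a summable error. In Hilbert spaces, constant inertia is well established [1, 9], and Combettes and Glaudin [6] treat it together with the mean value methods of Mann [14]. Those arguments depend on the inner product. For non-inertial methods in Banach spaces, Suzuki [18] needs no uniform convexity for a single averaged mapping, while Aoyama and Toyoda [2] allow freely varying proximal steps in uniformly convex spaces.

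**Question 1.** *Allow any number of inertial terms and impose no summability. Which constant coefficients give strong convergence in all the spaces of Theorem 1.1?*

For inertial coefficients $\alpha_1>-1$ and $\alpha_2,\dots,\alpha_s\in\mathbb R$, and for $\theta\in(0,1]$ and $\gamma\in[0,1)$, put

$$a(\zeta)=1+\sum_{i=1}^s\alpha_i(\zeta^{i-1}-\zeta^i),\qquad Q(\zeta)=1-(1-\theta)\zeta-\theta\gamma\zeta a(\zeta).$$

Define the *kernel* $\{h_j\}$ by

$$H(\zeta):=\frac{\theta(1-\gamma)\zeta a(\zeta)}{Q(\zeta)}=\sum_{j\ge1}h_j\zeta^j.\tag{1.2}$$

For these coefficients we answer Question 1 completely (Theorem 3.3).

1. If $\{h_j\}$ is a probability distribution, the algorithm converges strongly in every uniformly smooth space. The assumptions on $B$, $\Omega$, $\beta_n$ and $\lambda_n$ are those of Theorem 1.1, and we ask of $A$ only that $I-\mu A$ be nonexpansive. This follows from a theorem for variable coefficients which also contains Theorem 1.1.
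2. For every other kernel, the algorithm diverges on some problem with $A=0$ and periodic step sizes in a finite-dimensional $\ell_p$ space, $2\le p<\infty$. These spaces are uniformly convex and $2$-uniformly smooth. One negative entry of the kernel suffices, however small.
3. The criterion reduces to explicit inequalities when $\gamma=0$, and when $s=1$ and $\alpha_1>0$. In the latter case it is also exact for constant step sizes. For larger $s$, necessity can depend on varying the step size (Example 4.1).

Several tools come from earlier work. Comparing iterates with different step sizes goes back to Kobayashi [12] and, for forward-backward steps, to Contreras and Peypouquet [8]. Random walks were used for asymptotic regularity by Cominetti et al. [7]. Bravo and Cominetti [3] built extremal nonexpansive maps from metrics by using the maximum norm. Positivity of a kernel also governs uniform bounds for multistep ODE solvers in arbitrary norms [11]. Here we need a single operator, in a uniformly smooth space, on which the anchored iteration never settles.

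Section 2 collects the auxiliary results, Section 3 proves the criterion, and Section 4 gives two examples concerning the step sizes.

## 2. Preliminaries

Let $E$ be uniformly smooth. Its normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle\tag{2.1}$$

(see [4]). An operator $B$ is *accretive* if $\langle b-b',j(x-x')\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$. In that case $\|x-x'\|\le\|x-x'+t(b-b')\|$ for $t>0$. It is *m-accretive* if, in addition, $I+tB$ is onto for every $t>0$.

**Lemma 2.1** ([17]). *If $G$ is m-accretive and has a zero, then for each $u\in E$, $J_t^Gu$ converges strongly to a zero of $G$ as $t\to\infty$.*

**Lemma 2.2** ([13]). *If $E$ is $q$-uniformly smooth and $A$ is $\nu$-inverse strongly accretive of order $q$, then for $\lambda>0$,*

$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(q\nu-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q.$$

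Thus $I-\mu A$ is nonexpansive in Theorem 1.1.

**Lemma 2.3.** *Let $S=I-\mu A$ be nonexpansive, let $B$ be m-accretive, and let $\lambda,\lambda'\in(0,\mu]$. Put $w=W_\lambda y$ and $w'=W_{\lambda'}y'$.*

(i) *$W_\lambda$ is nonexpansive with fixed point set $\Omega$, and $(A+B)w$ contains a vector of norm at most $\|y-w\|/\lambda$.*

(ii) *$A+B$ is m-accretive.*

(iii) *With $r=\mu/\lambda-1$ and $r'=\mu/\lambda'-1$,*
$$(1+r+r')\|w-w'\|\le r\|y-w'\|+r'\|w-y'\|+\|y-y'\|.$$

*Proof.* (i) The mapping $I-\lambda A$ is a convex combination of $I$ and $S$, so it is nonexpansive. The required vector is $\lambda^{-1}((I-\lambda A)y-(I-\lambda A)w)$.

(ii) Both summands are accretive. The inclusion $u\in x+t(A+B)x$ is equivalent to
$$x=J^B_{t\mu/(t+\mu)}\Big(\frac{\mu u+tSx}{t+\mu}\Big),$$
and the right side is a contraction of $x$.

(iii) There are $b\in Bw$ and $b'\in Bw'$ with $(1+r)w+\mu b=ry+Sy$ and $(1+r')w'+\mu b'=r'y'+Sy'$. Hence
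$$(1+r+r')(w-w')+\mu(b-b')=r(y-w')+r'(w-y')+Sy-Sy'.$$
Now use the accretivity of $B$. ∎

A *Mann matrix* will mean an array $\pi_{n,k}\ge0$, $0\le k<n$, such that for some $c,\kappa\in(0,1)$ and $C_0>0$,

$$\sum_k\pi_{n,k}=1,\qquad\pi_{n,n-1}\ge c,\qquad\pi_{n,k}\le C_0\kappa^{n-k}.$$

**Lemma 2.4.** *Let $(\pi_{n,k})$ be a Mann matrix.*

(i) *Let $0<\lambda\le\lambda_n\le\mu$, $t_0=0$ and $t_n=\lambda_n+\sum_k\pi_{n,k}t_k$. There are $L,c_1>0$ such that, for $n\ge m$,*
$$|t_n-t_m|\le L(n-m),\qquad t_n-t_m\ge c_1(n-m)-L.$$

(ii) *Let $\beta_n\in[0,1]$ with $\sum\beta_n=\infty$, and let $\chi_n,\varepsilon_n\ge0$ with $\chi_n\to0$ and $\sum\varepsilon_n<\infty$. If $\omega_n\ge0$ is bounded and*
$$\omega_n\le(1-\beta_n)\sum_k\pi_{n,k}\omega_k+\beta_n\chi_n+\varepsilon_n,$$
*then $\omega_n\to0$.*

*Proof.* Consider the Markov chain that jumps from $n$ to $k$ with probability $\pi_{n,k}$. Start it at $n>m$, and let $K$ be its first state not exceeding $m$. No state above $m$ is visited twice, so

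$$\mathbb P(K=k)\le\sum_{i>m}\pi_{i,k}\le C_1\kappa^{m-k}.\tag{2.2}$$

(i) Put $\sigma=c/3$ and $\phi(g)=g+b(1-\sigma^g)$ with $b>0$. Let $g=n-m\ge1$. Separating the term $k=n-1$ and using $c(1-\sigma)\ge2\sigma$, we get

$$\sum_k\pi_{n,k}\phi(|k-m|)-\phi(g)\le-c-b\sigma^g+\sum_k\pi_{n,k}(n-k-2g)^+.$$

The last sum is bounded and tends to $0$ as $g\to\infty$, uniformly in $n$. For large $b$, the right side is therefore at most $-c/2$ for every $g$. Since $|t_n-t_m|\le\mu+\sum_k\pi_{n,k}|t_k-t_m|$, induction on the larger index gives $|t_n-t_m|\le(2\mu/c)\phi(n-m)$. This proves the first bound.

Choose $c_1>0$ with $c_1\sum_k\pi_{n,k}(n-k)\le\lambda$ for all $n$. Then $t_n-c_1n\ge\sum_k\pi_{n,k}(t_k-c_1k)$, and so
$$t_n-c_1n\ge\mathbb E(t_K-c_1K)\ge t_m-c_1m-L\,\mathbb E(m-K).$$
By (2.2), the second bound follows after enlarging $L$.

(ii) By (2.2), there is an integer $l$ such that a chain started at $n\ge k\ge1$ enters $[k,k+l]$ with probability at least $1/2$. It therefore visits $k$ with probability at least $c_0=c^l/2$.

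Fix $m$, and let $Z_n$ be the product of $1-\beta_i$ over the visited states $i>m$. The sum of $\beta_i$ over these states is at most $b_n=\sum_{m<i\le n}\beta_i$, and its mean is at least $c_0b_n$. So it is at least $c_0b_n/2$ with probability at least $c_0/2$. Since $b_n\to\infty$, we obtain $\limsup_n\mathbb EZ_n\le1-c_0/2$.

Let $\omega=\limsup\omega_n$. Iterating the hypothesis gives
$$\omega_n\le\omega\,\mathbb EZ_n+\mathbb E(\omega_K-\omega)^++\sup_{i>m}\chi_i+\sum_{i>m}\varepsilon_i.$$
Let $n\to\infty$ and then $m\to\infty$, using (2.2). We get $\omega\le(1-c_0/2)\omega$, so $\omega=0$. ∎

## 3. Relaxed multi-step inertial Halpern-type forward-backward splitting algorithm

**Assumption 3.1.**

(i) $E$ is a uniformly smooth real Banach space, $I-\mu A$ is nonexpansive for some $\mu>0$, $B$ is m-accretive, and $\Omega\neq\emptyset$.

(ii) $\beta_n\in[0,1]$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

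(iii) $0<\inf\lambda_n\le\sup\lambda_n<\mu$.

(iv) $\theta_n\in(0,1]$, $\inf\theta_n>0$ and $\gamma_n\in[0,1)$.

**Algorithm 3.1.**

**Step 0.** Take $u,x_{1-s},\dots,x_1\in E$ and put $n=1$.

**Step 1.** With real coefficients $\alpha_{n,1},\dots,\alpha_{n,s}$, compute

$$\begin{cases}y_n=x_n+\sum_{i=1}^s\alpha_{n,i}(x_{n+1-i}-x_{n-i}),\\ w_n=J^B_{\lambda_n}(y_n-\lambda_nAy_n),\\ v_n=\beta_nu+(1-\beta_n)w_n,\\ x_{n+1}=(1-\theta_n)x_n+\theta_n(\gamma_ny_n+(1-\gamma_n)v_n).\end{cases}$$

**Step 2.** Increase $n$ by one and return to Step 1.

We say that a run has a *Mann representation* if, for some $v_0\in E$ and some Mann matrix,

$$y_n=\sum_{k<n}\pi_{n,k}v_k+e_n,\qquad\|e_n\|\le\varepsilon_n+\beta_n\chi_n,\tag{3.1}$$

where $\varepsilon_n,\chi_n\ge0$, $\sum\varepsilon_n<\infty$ and $\chi_n\to0$.

**Lemma 3.1.** *Under Assumption 3.1 and (3.1), the sequences $\{v_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded.*

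*Proof.* Let $z\in\Omega$ and $R_n=\max_{k\le n}\|v_k-z\|$. We have $\|w_n-z\|\le\|y_n-z\|\le R_{n-1}+\|e_n\|$. Hence
$$R_n\le\max\{R_{n-1},\ \|u-z\|+\sup_k\chi_k\}+\varepsilon_n,$$
and the claim follows. ∎

The next lemma takes the place of uniform convexity.

**Lemma 3.2.** *Under Assumption 3.1 and (3.1), $\|y_n-w_n\|\to0$.*

*Proof.* Put $w_0=v_0$, $d(n,m)=\|w_n-w_m\|$ and $r_n=\mu/\lambda_n-1$. The numbers $r_n$ lie in a compact subset of $(0,\infty)$. Since $v_n-w_n\to0$,

$$y_n=\sum_k\pi_{n,k}w_k+o(1).\tag{3.2}$$

For $n,m\ge1$, define a random pair $(n',m')$ as follows. With probabilities proportional to $r_n$, $r_m$ and $1$, move the first index alone, the second alone, or both independently. Each move is one step of the Markov chain of $(\pi_{n,k})$. Lemma 2.3(iii) and (3.2) give

$$d(n,m)\le\mathbb E\,d(n',m')+o(1)\qquad(n,m\to\infty).\tag{3.3}$$

Take $t_n$ from Lemma 2.4(i), and put $\Delta=t_n-t_m$ and $\xi=t_{n'}-t_{m'}-\Delta$. Then
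$$\mathbb E\xi=\frac{-(1+r_n)\lambda_n+(1+r_m)\lambda_m}{1+r_n+r_m}=0.$$
By Lemma 2.4(i), $\mathbb E|\xi|$ and $\mathbb E\xi^4$ are at most a constant $C$. There is also $c_2\in(0,1)$ such that

$$\mathbb E\min\{\xi^2,1\}\ge c_2,\qquad\mathbb P\big((n',m')=(n-1,m)\big)\ge c_2.\tag{3.4}$$

The second bound follows from $\pi_{n,n-1}\ge c$. For the first, $\xi$ has conditional mean $-\lambda_n$ when only the first index moves, so $\mathbb E|\xi|$ is bounded away from $0$. Now apply the Cauchy–Schwarz inequality to $|\xi|=\min\{|\xi|,1\}\max\{|\xi|,1\}$.

Let $\psi(t)=\log(1+|t|)$. This function is even, $1$-Lipschitz, and concave on $[0,\infty)$. For $t\ge1$ and $x\in\mathbb R$ it satisfies
$$\psi(t+x)\le\psi(t)+\psi'(t)x-\frac{\min\{x^2,1\}}{2(2+t)^2}+3|x|\mathbf 1_{\{|x|>t\}}.$$
Since $\mathbb E|\xi|\mathbf 1_{\{|\xi|>t\}}\le C/t^3$, there is $\Lambda$ such that

$$\mathbb E\psi(\Delta+\xi)\le\psi(\Delta)-\frac{c_2}{4(2+|\Delta|)^2}\quad\text{whenever }|\Delta|\ge\Lambda.\tag{3.5}$$

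Fix $\rho>0$. Put $F(n,m)=d(n,m)-\rho\psi(t_n-t_m)$ and $M=\limsup_{n,m\to\infty}F(n,m)$, so that $0\le M<\infty$. The function $F$ is bounded above and $\min\{n',m'\}\to\infty$ in probability. Hence $\mathbb E(F(n',m')-M)^+\to0$. By (3.3),

$$F(n,m)\le\mathbb EF(n',m')+\rho\big(\mathbb E\psi(\Delta+\xi)-\psi(\Delta)\big)+o(1).\tag{3.6}$$

Choose pairs $n\ge m\to\infty$ along which $F\to M$. Along them $\Delta$ is bounded, because $d$ is bounded. By (3.5) and (3.6), we must eventually have $|\Delta|<\Lambda$, and hence $n-m\le(\Lambda+L)/c_1$.

Put $M_g=\limsup_mF(m+g,m)$. Then $M_0=0$, and we have just shown that $M_g=M$ for some $g\le(\Lambda+L)/c_1$. Moreover, (3.4) and (3.6) yield
$$M_g\le c_2M_{g-1}+(1-c_2)M+C\rho\qquad(g\ge1).$$
Equivalently, $M-M_{g-1}\le(M-M_g+C\rho)/c_2$. Descending to $g=0$ gives $M\le C'\rho$, with $C'$ independent of $\rho$.

Consequently $\limsup d(n,n-1)\le(C'+\psi(L))\rho$ for every $\rho>0$. Thus $w_n-w_{n-1}\to0$. The conclusion follows from (3.2) and the geometric bound on $\pi_{n,k}$. ∎

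**Theorem 3.1.** *Under Assumption 3.1, every run of Algorithm 3.1 that has a Mann representation converges strongly to $z=\lim_{t\to\infty}J_t^{A+B}u\in\Omega$.*

*Proof.* By Lemmas 2.1 and 2.3, $z_t=J_t^{A+B}u$ tends to some $z\in\Omega$. By Lemmas 2.3(i) and 3.2, there are $b_n\in(A+B)w_n$ with $b_n\to0$. For fixed $t$, accretivity gives
$$\langle u-z_t,j(w_n-z_t)\rangle\le t\langle b_n,j(w_n-z_t)\rangle\to0.$$
Let $t\to\infty$, using $v_n-w_n\to0$ and the uniform continuity of $j$ on bounded sets. We obtain $\limsup_n\langle u-z,j(v_n-z)\rangle\le0$. By (2.1), (3.1) and Lemma 3.1,
$$\|v_n-z\|^2\le(1-\beta_n)\sum_k\pi_{n,k}\|v_k-z\|^2+C\|e_n\|+2\beta_n\langle u-z,j(v_n-z)\rangle.$$
Lemma 2.4(ii) gives $v_n\to z$, and then $y_n\to z$. Finally, $\|x_{n+1}-z\|\le(1-\inf_k\theta_k)\|x_n-z\|+o(1)$, so $x_n\to z$. ∎

We turn to necessity. Up to and including Theorem 3.3, let
$$\theta_n=\theta\in(0,1],\qquad\gamma_n=\gamma\in[0,1),\qquad\alpha_{n,i}=\alpha_i,\qquad\alpha_1>-1.$$

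In Lemmas 3.3 and 3.4 we suppose that $Q$ has no zero in the closed unit disc and that some $h_j$ is negative. Then $h_j$ decays geometrically, $\sum h_j=H(1)=1$, and $h_1=\theta(1-\gamma)(1+\alpha_1)>0$. Let $j_0\ge2$ be the first index with $h_{j_0}<0$. Put $T_j=\sum_{i\ge j}h_i$, and $h_j=0$ for $j\le0$.

For positive $P$-periodic numbers $\lambda_n$, $n\in\mathbb Z$, define
$$\mathcal Lf(n)=\frac1{\lambda_n}\sum_{j\ge1}h_j\big(f(n-j)-f(n)\big).$$
Let $\Pi=\{(n,m)\in\mathbb Z^2:n>m\}$. For $X=(n,m)$, write $\partial_Xf=f(n)-f(m)$. A *system* is a uniformly bounded family of functions $\varphi_X:\mathbb Z\to\mathbb R$, $X\in\Pi$, such that
$$\varphi_{X+(P,P)}=\varphi_X(\cdot-P),\qquad\partial_X\varphi_X\ge\max\{0,\partial_X\varphi_Y\}\quad(X,Y\in\Pi).$$
Its *gain* at $X$ is $\partial_X\mathcal L\varphi_X$. Sums and positive multiples of systems are systems, and gains add.

**Lemma 3.3.** *For some $P$, there are positive $P$-periodic $\lambda_n$ and a sequence $\tau_n$ with positive $P$-periodic increments such that $\mathcal L\tau$ is constant and some system has gain at least $1$ on all of $\Pi$. If some $T_j<0$, then $\lambda_n$ may be any positive constant.*

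*Proof.* Call a subset of $\Pi$ *good* if some system has nonnegative gain everywhere and gain at least $1$ on that subset. Finite unions of good sets are good. So is the union of all translates of a good set by multiples of $(P,P)$. Call $D\subset\mathbb Z$ *closed* if
$$\Pi_D=\{(n,m)\in\Pi:n\in D,\ m\notin D\}$$
is good. We shall repeatedly use the following rule.

*If $D$ is closed and $\eta>0$, then $Z=\{X\in\Pi:\partial_X\mathbf 1_D=0,\ \partial_X\mathcal L\mathbf 1_D\ge\eta\}$ is good.*

To prove it, consider each translation class of pairs. If the class meets $\Pi_D$, choose a representative $X\in\Pi_D$ and put $\varphi_X=\mathbf 1_D$. If it misses $\Pi_D$ but meets $Z$, do the same with $X\in Z$. Otherwise put $\varphi_X=0$. Extend by translation.

On classes of the first kind, $\partial_X\varphi_X=1$. On the others, $\partial_X\varphi_Y\le0=\partial_X\varphi_X$. So this is a system. Its gain is bounded on the first kind, at least $\eta$ on the second, and zero on the third. Adding a large multiple of a system for $\Pi_D$ and rescaling proves the rule.

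Every half-line $(-\infty,i]$ is closed, since its $\Pi_D$ is empty. Also,

$$\mathcal L\mathbf 1_{(-\infty,i]}(n)=T_{n-i}/\lambda_n\qquad(n>i).\tag{3.7}$$

*Case 1: some $T_j<0$.* Take $P=1$, any constant step size, and $\tau_n=n$. Let $m\ge1$ be the last index at which $T_j$ attains its minimum. Since $T_j\to0$, we have $\inf_{n>m}(T_n-T_m)>0$. The rule with $D=(-\infty,0]$ shows that $\{(n,m):n>m\}$ is good. Its translates cover $\Pi$.

*Case 2: all $T_j\ge0$.* Take $P=2j_0$. Given $P$-periodic increments $\delta_n=\tau_n-\tau_{n-1}$, set
$$\lambda_n=\tau_n-\sum_jh_j\tau_{n-j}=\sum_{j\ge1}T_j\delta_{n+1-j},$$
so that $\mathcal L\tau=-1$. Begin with $\delta_n=0$ for $1\le n\le j_0$ and $\delta_n=1$ for $-j_0<n\le0$. Since $T_{j_0+1}>T_{j_0}\ge0$, we have $\lambda_n\ge\delta_n+T_{j_0+1}\delta_{n-j_0}>0$.

For $1\le k\le j_0$ and $j\ge1$, put
$$c_{k,j}=T_{j+k}/\lambda_k-T_j/\lambda_0.$$
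Then $\sum_jc_{k,j}\delta_{1-j}=1-1=0$. So either some $c_{k,j}$ is positive, or $c_{k,1}=\dots=c_{k,j_0}=0$. For $k<j_0$, the second alternative is impossible, because
$$c_{k,j_0-k}-c_{k,j_0-k+1}=h_{j_0}/\lambda_k-h_{j_0-k}/\lambda_0<0.$$
For $k=j_0$, the second alternative and $1-h_{j_0}\ge h_1+T_{j_0+1}$ give

$$(1-h_{j_0})/\lambda_{j_0}>1/\lambda_0.\tag{3.8}$$

Now add a small $\varepsilon>0$ to every $\delta_n$. The finitely many strict inequalities just obtained persist. Each difference $\lambda_{n+1}-T_2\lambda_n$ increases by $\varepsilon h_1\sum_{j\ge1} T_j>0$. We may therefore also assume that

$$\lambda_{n+1}\ne T_2\lambda_n\quad\text{for all }n.\tag{3.9}$$

We first show that $\{j_0\}$ is closed. By (3.7) and the rule, the pair $(k,0)$ is good whenever some $c_{k,j}>0$. This covers $1\le k<j_0$, so $(-\infty,j_0-1]\setminus\{0\}$ is closed. If (3.8) holds, the rule applied to this set shows that $(j_0,0)$ is good. Thus $(j_0,0)$ is good under either alternative, and $D=(-\infty,j_0]\setminus\{0\}$ is closed.

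For $n\in D$ we have $\mathcal L\mathbf 1_D(n)=-h_n/\lambda_n$. Hence
$$\partial_{(j_0,m)}\mathcal L\mathbf 1_D\ge|h_{j_0}|/\lambda_{j_0}\qquad(m<j_0,\ m\neq0).$$
The pairs with first entry $j_0$ therefore form a good set, which means that $\{j_0\}$ is closed.

Next suppose that $\{i\}$ is closed. For $m<i$ we have $\partial_{(i+1,m)}\mathcal L\mathbf 1_{\{i\}}=h_1/\lambda_{i+1}>0$. These pairs form a good set, so $\{i,i+1\}$ is closed. At $X=(i+1,i)$, the closed sets $\{i,i+1\}$ and $(-\infty,i-1]$ give the two values
$$\partial_X\mathcal L\mathbf 1_D=\pm\big(1/\lambda_i-T_2/\lambda_{i+1}\big).$$
By (3.9), one of them is positive. So $X$ is good and $\{i+1\}$ is closed. After $P$ steps and translation, all of $\Pi$ is good. ∎

We now wrap the line around a large circle. Let $N$ be a multiple of $P$, and regard functions on $\mathbb Z_N$ as $N$-periodic sequences. For a pseudometric $d$ on $\mathbb Z_N$ and a pair $X$ of distinct residues, put
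$$\Gamma_d(X)=\max\{\partial_X\mathcal Lf:\ f\text{ is 1-Lipschitz for }d,\ \partial_Xf=d(X)\}.$$
For nonnegative kernels this is, up to sign and normalization, the formula of [15] for Ollivier curvature. It is symmetric in the entries of $X$, and it is positively homogeneous and superadditive in $d$. Moreover, $\Gamma_{\max\{d,d'\}}(X)\ge\Gamma_d(X)$ whenever $d(X)\ge d'(X)$.

**Lemma 3.4.** *With the step sizes of Lemma 3.3, there are $N\ge2$ and a metric $d$ on $\mathbb Z_N$ such that $\Gamma_d(X)>0$ for every pair $X$ of distinct residues.*

*Proof.* Rescale the system of Lemma 3.3 so that
$$|\varphi_X|\le b:=\tfrac18\min_n(\tau_n-\tau_{n-1}).$$
Its gain is then at least some $\eta_0>0$. Let $d_0$ be the discrete metric and $d_G$ the cyclic graph distance on $\mathbb Z_N$. Then $\Gamma_{d_0},\Gamma_{d_G}\ge-C$, with $C>0$ independent of $N$.

There are $K$ and $\eta_1>0$, independent of $N$, such that $\Gamma_{d_0}(n,m)\ge\eta_1$ whenever $d_G(n,m)\ge K$. Indeed, take $K>2j_0$ and let $f$ be the indicator of $\{n-j:0\le j<K/2,\ j\ne j_0\}$. Then $\lambda_n\mathcal Lf(n)$ and $\lambda_m\mathcal Lf(m)$ differ from $|h_{j_0}|$ and $0$, respectively, by at most $\sum_{j\ge K/2}|h_j|$.

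Choose $\eta>0$, then $\varepsilon>0$, then an integer $K_1\ge K$, so that
$$2\eta C\le\eta_0/4,\qquad\varepsilon K<\eta,\qquad\varepsilon C\le\eta\eta_1/2,\qquad\varepsilon K_1>2b+\eta.$$
From now on $N$ is large compared with these constants.

Let $R=(\tau_N-\tau_0)/(2\pi)$ and $d_c(n,m)=R|e^{\mathrm i\tau_n/R}-e^{\mathrm i\tau_m/R}|$. For $X=(n,m)$ with $0<n-m<N$, put
$$\tau_X=\frac{\tau_n+\tau_m}2,\qquad g_X(k)=R\sin\frac{\tau_k-\tau_X}R.$$
The function $g_X$ is $1$-Lipschitz for $d_c$, and $\partial_Xg_X=d_c(X)$. Taylor's formula gives
$$\mathcal Lg_X(k)=\cos\Big(\frac{\tau_k-\tau_X}R\Big)\mathcal L\tau+O(1/N).$$
The cosines at $n$ and $m$ agree. Therefore $\partial_X\mathcal Lg_X=O(1/N)$ and $\Gamma_{d_c}\ge-O(1/N)$, uniformly in $X$.

Call $X=(n,m)$ *short* if $0<n-m\le K_1$, and define its *window* to be $\{k:|\tau_k-\tau_X|<\pi R/2\}$. Let $\tilde\varphi_X$ be the $N$-periodic function that equals $\varphi_X$ on the window and vanishes on the remaining residues. Put
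$$f_X=g_X+\tilde\varphi_X,\qquad d_1(k,l)=\max_{Y\text{ short}}|f_Y(k)-f_Y(l)|.$$
Clearly $d_1\le d_c+2b$. We claim that, for short $X$,

$$d_1(X)=\partial_Xf_X=d_c(X)+\partial_X\varphi_X.\tag{3.10}$$

Note that $d_c(X)\ge4b$. Fix a short $Y$, and consider its window together with the translates of that window by multiples of $N$. There are three possibilities.

- Both entries of $X$ lie in one window. Then $0\le\partial_Xg_Y\le d_c(X)$ and $-2b\le\partial_X\tilde\varphi_Y\le\partial_X\varphi_X$.
- Neither entry lies in a window. Then $|\partial_Xf_Y|\le d_c(X)$.
- Exactly one entry lies in a window. Then $X$ straddles a critical point of the sine, so $|\partial_Xf_Y|\le b+O(1/N)\le d_c(X)$.

In each case $|\partial_Xf_Y|\le d_c(X)+\partial_X\varphi_X$, which proves (3.10). By the decay of $h_j$, it follows that on short pairs
$$\Gamma_{d_1}(X)\ge\partial_X\mathcal Lf_X\ge\eta_0-o(1)\ge\eta_0/2.$$

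Finally, set
$$d'=d_1+2\eta d_0,\qquad d''=d_c+\eta d_0+\varepsilon d_G,\qquad d=\max\{d',d''\}.$$
By superadditivity, $\Gamma_{d'}>0$ where $d_G\le K_1$, and $\Gamma_{d''}>0$ where $d_G\ge K$. Also, $d'>d''$ where $0<d_G\le K$, and $d''>d'$ where $d_G>K_1$. At every pair, the metric attaining the maximum therefore has positive $\Gamma$. ∎

**Theorem 3.2.** *Let the coefficients be constant with $\alpha_1>-1$. Suppose that $Q$ has no zero in the closed unit disc and that some $h_j<0$. Then there are a finite-dimensional $\ell_p$ space with $2\le p<\infty$, a Lipschitz m-accretive operator $B$ on it with a unique zero, periodic step sizes and starting points with the following property. For $A=0$, every $u$, and every $\{\beta_n\}$ with sufficiently small supremum (depending on $u$), the sequence $\{x_n\}$ does not converge.*

*If some $T_j<0$, the step size may be any prescribed positive constant.*

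*Proof.* Take $d$ from Lemma 3.4. Orient each of the $M=N(N-1)/2$ pairs of residues as $X=(n,m)$. Choose $f_X$ attaining $\Gamma_d(X)$, and put
$$\hat f_X=f_X+\varepsilon(\mathbf 1_{\{n\}}-\mathbf 1_{\{m\}}),$$
with $\varepsilon>0$ so small that $\partial_X\mathcal L\hat f_X>0$ for all $X$. Define $N$-periodic vectors in $\mathbb R^M$ by
$$p_k=(\hat f_X(k))_X,\qquad b_k=(\mathcal L\hat f_X(k))_X.$$

The $X$-coordinate of $p_n-p_m$ equals $d(X)+2\varepsilon$, while all its other coordinates have modulus at most $d(X)+\varepsilon$. The $X$-coordinate of $b_n-b_m$ is positive. Hence, for small $\sigma>0$,
$$\|(p_n-\sigma b_n)-(p_m-\sigma b_m)\|_\infty<\|p_n-p_m\|_\infty\qquad(n\not\equiv m \bmod N).$$
We also require $\sigma\sum_j|h_j|\le\frac12\min_k\lambda_k$.

For small $r>0$, the closed $\|\cdot\|_\infty$-balls of radius $r$ about the $N$ points $p_k$ are disjoint, and the map sending the $k$th ball to the point $p_k-\sigma b_k$ has Lipschitz constant $L<1$. Extending each coordinate with the same Lipschitz constant gives an $L$-Lipschitz map $S$ on $\ell_\infty^M$. Choose $p\ge2$ with $M^{1/p}L<1$. Then $S$ is a contraction of $\ell_p^M$. So $B=(I-S)/\sigma$ has a unique zero, and it is m-accretive by Lemma 2.3(ii).

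For $\|e\|_\infty\le r$, we have

$$(I+\lambda_kB)(p_k+e)=\sum_jh_jp_{k-j}+(1+\lambda_k/\sigma)e.\tag{3.11}$$

Write $\theta(1-\gamma)\zeta/Q(\zeta)=\sum_{j\ge1}q_j\zeta^j$. Put $v_k=p_k$ for $k\le0$, and start from $x_n=\sum_jq_jv_{n-j}$ for $1-s\le n\le1$. The recurrence preserves this formula for $x_n$. Consequently $y_n=\sum_jh_jv_{n-j}$ for all $n\ge1$.

Suppose that $\sup_n\beta_n\cdot\max_k\|u-p_k\|_\infty\le r/2$. If $\|v_k-p_k\|_\infty\le r$ for all $k<n$, then (3.11) gives $\|w_n-p_n\|_\infty\le r/2$, and hence $\|v_n-p_n\|_\infty\le r$. By induction, $v_n$ visits the $N$ disjoint balls cyclically, so it does not converge. Since $v_n$ is a fixed linear combination of $x_{n+1},\dots,x_{n-s}$, neither does $x_n$. ∎

We can now prove the main result.

**Theorem 3.3.** *Fix $\theta\in(0,1]$, $\gamma\in[0,1)$, $\alpha_1>-1$ and $\alpha_2,\dots,\alpha_s\in\mathbb R$. For Algorithm 3.1 with these constant coefficients, the following are equivalent.*

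(a) *Whenever Assumption 3.1 holds, $\{x_n\}$ converges strongly for every anchor and all starting points.*

(b) *The same is true when $E$ is a finite-dimensional $\ell_p$ space with $2\le p<\infty$, $A=0$, and $\{\lambda_n\}$ is periodic.*

(c) *The kernel (1.2) satisfies $h_j\ge0$ for all $j$ and $\sum_jh_j=1$.*

*When these hold, the limit is $\lim_{t\to\infty}J_t^{A+B}u\in\Omega$.*

*Proof.* (c)⇒(a). Any zero of $Q$ in the closed unit disc is a pole of $H$, because $\zeta a(\zeta)=0$ implies $Q(\zeta)=1-(1-\theta)\zeta\ne0$ there. Under (c), $H$ is bounded in the open disc. So $Q$ has no such zero, and $h_j$ decays geometrically. Taking formal generating series in Algorithm 3.1 gives
$$\sum_{n\ge1}y_n\zeta^n=H(\zeta)\sum_{n\ge1}v_n\zeta^n+\frac{U(\zeta)}{Q(\zeta)},$$
where $U$ is an $E$-valued polynomial determined by the starting points. Thus (3.1) holds with a geometrically decaying error, $v_0=0$, $\pi_{n,k}=h_{n-k}$ for $k\ge1$, and $\pi_{n,0}=\sum_{j\ge n}h_j$. Since $h_1>0$, this is a Mann matrix, and Theorem 3.1 applies.

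(a)⇒(b) is immediate. Note that every $\mu>0$ is admissible when $A=0$.

(b)⇒(c). Suppose that $Q(\zeta_0)=0$ with $|\zeta_0|\le1$. Then $\zeta_0\ne0,1$. On $E=\mathbb C=\ell_2^2$, take $A=0$, $u=0$, and the operator $B$ with domain $\{0\}$ and $B0=E$. Then $v_n=0$, and $x_n=\zeta_0^{-n}$ is a nonconvergent run. So $Q$ has no such zero, and $\sum h_j=H(1)=1$. Theorem 3.2 now excludes negative entries. ∎

**Corollary 3.1.** *Let $\gamma=0$ and write $a(\zeta)=\sum_{i=0}^sa_i\zeta^i$. The conditions of Theorem 3.3 hold if and only if*
$$\sum_{i=0}^ka_i(1-\theta)^{k-i}\ge0\qquad(k=1,\dots,s).$$
*In particular, any coefficients $\alpha_1,\dots,\alpha_s>-1$ are admissible for sufficiently small $\theta$.*

*Proof.* Here $Q$ has no zero in the closed unit disc. The displayed sums equal $h_{k+1}/\theta$, and $h_{k+1}=(1-\theta)h_k$ for $k>s$. As $\theta\to0$, the sums tend to $1+\alpha_{k+1}$, where $\alpha_{s+1}=0$. ∎

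**Corollary 3.2.** *Let $s=1$ and $\alpha_1=\alpha>0$. The conditions of Theorem 3.3 hold if and only if*

$$\frac1\theta\ge\begin{cases}1+\alpha,&\gamma\le\alpha/(1+\alpha),\\ \big(\sqrt{1-\gamma}+\sqrt{\alpha\gamma}\big)^2,&\gamma>\alpha/(1+\alpha).\end{cases}\tag{3.12}$$

*If (3.12) fails, there is a counterexample with $A=0$ and any prescribed constant step size.*

*Proof.* Put $r_0=\alpha/(1+\alpha)$ and $G(r)=(1-\gamma)/(1-r)+\alpha\gamma/r$. The right side of (3.12) is the minimum of $G$ on $[r_0,1)$. Moreover, $G(r)\to\infty$ as $r\uparrow1$, and
$$r^2Q(1/r)=r(1-r)(\theta G(r)-1).$$
So (3.12) holds exactly when $Q(1/r)=0$ for some $r\in[r_0,1)$.

In that case $Q=(1-r\zeta)(1-r'\zeta)$, where $r'=\theta\gamma\alpha/r\ge0$, and $r'<1$ because $Q(1)>0$. Since $a(\zeta)=(1+\alpha)(1-r_0\zeta)$ and $r\ge r_0$, condition (c) follows.

Suppose that (3.12) fails. Then $\theta(1+\alpha)>1$, so $1/(\theta\alpha)<1/r_0$. If $Q$ vanishes in the closed unit disc, use the example in the proof of Theorem 3.3. Otherwise $Q$ has no zero in $[0,1/(\theta\alpha)]$, and
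$$\sum_{j\ge1}T_j\zeta^{j-1}=\frac{1-H(\zeta)}{1-\zeta}=\frac{1-\theta\alpha\zeta}{Q(\zeta)}.$$
By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. If all $T_j$ were nonnegative, this series would therefore converge at $\zeta=1/(\theta\alpha)$ with sum $0$, although $T_1=1$. Hence some $T_j<0$, and Theorem 3.2 applies. ∎

**Corollary 3.3.** *Let Assumption 3.1 hold with $s=1$ and variable coefficients. If $\inf\theta_n(1-\gamma_n)>0$ and $\sum|\alpha_{n,1}|\|x_n-x_{n-1}\|<\infty$, then $\{x_n\}$ converges strongly to a point of $\Omega$. In particular, Theorem 1.1 holds without uniform convexity.*

*Proof.* Put $\rho_n=\theta_n(1-\gamma_n)$, $\rho_0=1$ and $v_0=x_1$. Then
$$x_{n+1}=(1-\rho_n)x_n+\rho_nv_n+\theta_n\gamma_n(y_n-x_n).$$
Iterating gives (3.1) with a summable error and $\pi_{n,k}=\rho_k\prod_{k<i<n}(1-\rho_i)$. Apply Theorem 3.1 and, for the last assertion, Lemma 2.2. ∎

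**Remark 3.1.** The strict bound $\sup\lambda_n<\mu$ was needed only for (3.4). It can be relaxed to $\lambda_n\le\mu$ if $\liminf_n\pi_{n,n-j}>0$ for every $j$.

Indeed, choose $l$ with $c_1(l-1)-L\ge2$. For large $n$ and $m$, the joint move reaches each of $(n-1,m-1)$, $(n-l,m-1)$ and $(n-2,m-1)$ with probability bounded away from $0$. At one of the first two pairs, $|\xi|\ge1$. The third lowers $n-m$ by one, so it can replace $(n-1,m)$ in the proof. Thus Corollary 3.3 allows $\lambda_n\le\mu$ when $\sup\theta_n<1$.

**Remark 3.2.** The convergence proofs use uniform smoothness only through Lemma 2.1 and the norm-to-weak\* uniform continuity of $j$ on bounded sets. By [20], they therefore also apply in reflexive spaces that have a uniformly Gâteaux differentiable norm and the fixed point property for nonexpansive mappings.

## 4. Illustrations

**Example 4.1.** *A kernel with a negative entry can converge when the step size is constant.* Take $\theta=1$, $\gamma=0$, $\lambda_n=\lambda\in(0,\mu)$, $\beta_n=(n+1)^{-1/2}$ and
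$$y_n=\tfrac15(x_n+x_{n-1}+x_{n-2}-x_{n-3}+x_{n-4}+x_{n-5}+x_{n-6}).$$
Here $h_4=-1/5$. We show that the algorithm nevertheless converges whenever Assumption 3.1(i) holds. Direct multiplication gives
$$5a(\zeta)(1-\zeta^2)=(\zeta+\zeta^5)(1-\zeta^2)+(1+\zeta^5)(1-\zeta^3),$$
$$5a(\zeta)(1-\zeta^3)=(\zeta+\zeta^2+\zeta^6)(1-\zeta^2)+(1+\zeta^4+\zeta^6)(1-\zeta^3).$$

Put $r_n=\max_{k=2,3}\|x_n-x_{n-k}\|/k$ and $r_n^*=\max_{0\le i\le6}r_{n-i}$. The identities imply $\|y_n-y_{n-k}\|\le kr_n^*$ for $k=2,3$. Also, $\|x_n-x_{n-1}\|\le3r_n+2r_{n-1}$ and
$$x_{n+1}-x_{n+1-k}=(\beta_n-\beta_{n-k})(u-w_n)+(1-\beta_{n-k})(w_n-w_{n-k}).$$
For $z\in\Omega$, large $n$ and an absolute constant $C$, we therefore have
$$\begin{aligned}\|y_n-x_n\|&\le Cr_n^*,\\ r_{n+1}&\le(1-\beta_n)r_n^*+Cn^{-3/2}\big(\|u-z\|+\|x_n-z\|+r_n^*\big),\\ \|x_{n+1}-z\|&\le\beta_n\|u-z\|+(1-\beta_n)\|x_n-z\|+Cr_n^*.\end{aligned}$$

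If $M\ge2\|u-z\|$, these inequalities propagate the bounds $\|x_n-z\|\le M$ and $r_n\le4CM/n$ beyond an index that depends only on $C$. A sufficiently large $M$ starts the induction. Hence $y_n-v_{n-1}=y_n-x_n=O(1/n)=o(\beta_n)$, and Theorem 3.1 applies with $\pi_{n,n-1}=1$. Thus the periodic step sizes in Theorem 3.2 cannot always be replaced by constant ones. The same argument works for $\beta_n=(n+n_0)^{-1/2}$, whose supremum is arbitrarily small.

**Example 4.2.** *The condition $\lambda_n<\mu$ alone is insufficient.* The resonance used here is known for Halpern's iteration; compare [19]. Let $E=\mathbb R$, $A=I$, $B=0$, $\mu=2$ and $u=1$, with no inertia. Take
$$1-\theta_n=\gamma_n=2-\lambda_n=2^{-n},\qquad\beta_n=\begin{cases}1/n,&n\text{ even},\\2^{-n},&n\text{ odd}.\end{cases}$$
These data satisfy Assumption 3.1 of [10], and $|x_n|\le\max\{1,|x_1|\}$. For even $n$,
$$x_n=-x_{n-1}+O(2^{-n}),\qquad x_{n+1}-1=(1-1/n)(x_{n-1}-1)+O(2^{-n}).$$
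The odd iterates tend to $1$ and the even iterates to $-1$, whereas $\Omega=\{0\}$.

## 5. Conclusions

For constant coefficients with $\alpha_1>-1$ and freely varying admissible step sizes, the relaxed inertial Halpern-type forward-backward algorithm converges in all uniformly smooth spaces exactly when its kernel is a probability distribution. Restricting to the class of uniformly convex and $2$-uniformly smooth spaces, or to $A=0$, admits no further coefficients. An individual space, such as a Hilbert space, may allow more inertia. The exact criterion for several inertial terms with a constant step size is not determined here.

## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
2. K. Aoyama, M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.*, **220** (2017), 803–816.
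3. M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.*, **227** (2018), 163–188.
4. C. Chidume, *Geometric properties of Banach spaces and nonlinear iterations*, London: Springer, 2009.
5. P. Cholamjiak, Y. Shehu, Inertial forward-backward splitting method in Banach spaces with application to compressed sensing, *Appl. Math.*, **64** (2019), 409–435.
6. P. L. Combettes, L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, *SIAM J. Optim.*, **27** (2017), 2356–2380.
7. R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757–772.
8. A. Contreras, J. Peypouquet, Forward-backward approximation of evolution equations in finite and infinite horizon, arXiv:1912.06225.
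9. D. Cortild, J. Peypouquet, Krasnoselskii–Mann iterations: inertia, perturbations and approximation, *J. Optim. Theory Appl.* (2025). https://doi.org/10.1007/s10957-024-02600-5
10. P. Dechboon, A. Adamu, P. Kumam, A generalized Halpern-type forward-backward splitting algorithm for solving variational inclusion problems, *AIMS Math.*, **8** (2023), 11037–11056.
11. W. Hundsdorfer, A. Mozartova, M. N. Spijker, Stepsize restrictions for boundedness and monotonicity of multistep methods, *J. Sci. Comput.*, **50** (2012), 265–286.
12. Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, *J. Math. Soc. Japan*, **27** (1975), 640–665.
13. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, **2012** (2012), 109236.
14. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506–510.
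15. F. Münch, R. K. Wojciechowski, Ollivier Ricci curvature for general graph Laplacians: heat equation, Laplacian comparison, non-explosion and diameter bounds, *Adv. Math.*, **356** (2019), 106759.
16. N. Pholasa, P. Cholamjiak, Y. J. Cho, Modified forward-backward splitting methods for accretive operators in Banach spaces, *J. Nonlinear Sci. Appl.*, **9** (2016), 2766–2778.
17. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287–292.
18. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.*, **135** (2007), 99–106.
19. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602–613.
20. W. Takahashi, Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, *J. Math. Anal. Appl.*, **104** (1984), 546–553.
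21. W. Takahashi, N. C. Wong, J. C. Yao, Two generalized strong convergence theorems of Halpern's type in Hilbert spaces and applications, *Taiwanese J. Math.*, **16** (2012), 1151–1172.
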